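# Hindsight Baselines for Exact Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection samplers for reward-tilted generative models compare the soft value of a proposal with a baseline fixed before the proposal is drawn. We ask what can be gained by choosing the baseline afterwards. For a diffusion model, our **hindsight baseline** is the largest soft value along the proposed segment, and a rejection rewinds to the point where that value was attained. Given exact values and reverse kernels, this rule samples the aligned distribution exactly, for arbitrary data in any dimension. If $K$ is the KL divergence of the aligned from the pretrained distribution, a $T$-step sampler makes at most $T+K+\sqrt{2TK}$ expected model calls. Every sampler that selects among the model's own continuations needs at least $T+K$. Without a step limit, the complexity of every instance is $1+K+O(\log(2+K))$. In contrast, samplers that restart only on a fixed grid of noise levels can need $e^{\Omega(K)}$ calls. We also give a version for arbitrary Markov chains, whose sensitivity to value error does not grow with the horizon.

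## 1 Introduction

Inference-time alignment steers a generative model by deciding which of its proposals to keep. Its usual target is

$$
p^*=\arg\max_p\ \mathbb E_p[r]-\mathrm{KL}(p\,\|\,p^{\rm pre}),\qquad\text{that is,}\qquad p^*\propto e^{r}p^{\rm pre},\tag{1}
$$

where the temperature is absorbed into the reward $r$. Throughout, $K:=\mathrm{KL}(p^*\|p^{\rm pre})$. If $|r|\le B$, then $K\le 2B$.

Madhow, Liang, Shroff, Liang and Wang [1] sample from (1) by accepting each proposed transition with probability $\min\{1,e^{\text{soft value}-\text{baseline}}\}$. The constant baseline $B$ is exact but exponentially slow. Their Learnable Chernoff Baselines (LCBs) predict a lower ceiling from the previous state, and incur bias whenever a proposal exceeds it. This raises two questions. (1) **Must the baseline be chosen before the proposal is seen?** (2) **If not, how many model calls does exact alignment require?**

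**The main contribution** of this paper is an exact sampler that reads its baseline off the proposal, together with lower bounds that nearly match its cost on every instance.

**Table 1.** Samplers for a $T$-step diffusion with exact values and $|r|\le B$. Here $J_t$ is the LCB objective, $\delta$ is its exceedance level, and coverage and training factors are omitted.

| Sampler | TV error | Expected calls |
|---|---|---|
| Constant baseline [1] | $0$ | $\le Te^{2B}$ |
| LCB [1] | $\lesssim\delta\sum_te^{J_t}$ | $\lesssim\sum_te^{J_t}$ |
| Any on-grid algorithm (Theorem 4.7) | $\le1/4$ | $\ge e^B/100$ in the worst case |
| **Hindsight baseline** (Theorem 4.1) | $0$ | $\le T+K+\sqrt{2TK}$ |
| Any rewinding algorithm (Theorem 3.1) | $0$ | $\ge T+K$ on every instance |

**Structure of the solution.** Between two states of an exactly reversed diffusion lies a Brownian bridge, which can be sampled without calling the model. The exponentiated soft value is a continuous martingale along the resulting path. Its maximum is a baseline that is never exceeded. Using this maximum penalizes paths that rise and then fall, but restarting rejected paths from their peaks restores exactly the missing mass.

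**A summary of results.**

1. Each call beyond the $T$ needed for unguided generation buys at most one nat of KL divergence (Theorem 3.1).
2. Hindsight sampling is exact (Theorem 4.1). Its "effective $N$", the ratio $n=\mathbb E[\text{calls}]/T$, satisfies
$$n-1-\log n\ \le\ K/T\ \le\ n-1 .$$
It is exactly optimal for sampling the aligned trajectory. For $T=1$ it is also exactly optimal for conditioning the output on an event (Theorem 4.2).
3. A discrete version applies to any Markov chain. If upward value increments are bounded and values are known to accuracy $\eta$, it has error $O(\eta(1+K))$ at any horizon. Outside the error event it uses $O(1+K)$ expected rollouts (Section 4.2).
4. Leaving the grid is necessary. In dimension $O(T^3B)$, no choice of baselines or of $T$ noise levels improves on plain rejection sampling by more than a constant factor (Theorem 4.7).

**Related work.** Value-guided backtracking [2] and sequential Monte Carlo (SMC) [3, 4] have guarantees polynomial in the horizon, given control of the one-step density ratios. They can correct constant-factor value errors, which our sampler does not. Jeon and Tao [5] extend backtracking to continuous generation through renoising. Azarmehr, Behnezhad and Ghafari [6] find the optimal rewinding algorithm for reaching a target state. We adapt their model to sampling a prescribed distribution.

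Our rule has two close relatives.

- *Block verification* in speculative decoding [7], extended to diffusions in [8], also divides a likelihood ratio by its running maximum and scans backwards for a prefix to keep. After a rejection it samples a residual distribution built from the target model's transition probabilities. Our samplers need no residual step and no transition probabilities.
- For hard constraints, our continuous rule is an idealized one-particle form of *adaptive multilevel splitting* [9], whose Poisson iteration count is known [10].

Our one-round identity belongs to the family of path decompositions at a maximum [11, 12], and we use the sharp $L\log L$ inequality [13, 14]. To our knowledge, the exact sampler for general rewards, its optimality and stability, and its separation from on-grid sampling are new.

## 2 Preliminaries

Unlike [1], we index time forwards. The pretrained model is a Markov process $(X_t)$ with law $P$, a deterministic initial state, and a final state of law $p^{\rm pre}$. We consider two settings.

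**Chains.** Time ranges over $\{0,\dots,H\}$, the kernels are arbitrary, and $r$ is bounded. Drawing the initial noise counts as the first transition.

**Diffusions.** Let $p^{\rm pre}$ be any distribution on $\mathbb R^d$. Draw $\xi\sim p^{\rm pre}$ and let $(X_t)_{t\in[0,1]}$ be a Brownian bridge from $0$ to $\xi$. Then $X_t/t$ is a Gaussian observation of $\xi$ at signal-to-noise ratio (SNR) $\gamma(t)=t/(1-t)$. Up to scaling and a time change, this is the exact reversal of Gaussian noising assumed in [1, Section 4.3].

The process is strong Markov. From $(s,x)$, it draws $\xi$ from the posterior, which is proportional to

$$\exp\Big(\frac{\langle x,\xi\rangle-s|\xi|^2/2}{1-s}\Big)\,p^{\rm pre}(d\xi),\tag{2}$$

and runs a bridge to $(1,\xi)$. Here the reward may be unbounded or take the value $-\infty$. We require only $0<\mathbb E e^{r}<\infty$ and $K<\infty$.

**Soft values.** Define

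$$h_t(x)=e^{v_t(x)}=\mathbb E[e^{r(X_{\rm final})}\mid X_t=x],\qquad M_t=h_t(X_t)/h_0 .$$

Along a path we abbreviate $h_t=h_t(X_t)$ and $v_t=v_t(X_t)$. The aligned process is $P^*=M_{\rm final}\cdot P$, with expectation $\mathbb E^*$. Its final state has law $p^*$.

For diffusions, $P^*$ is the diffusion with data law $p^*$, and the martingale $M$ has continuous paths. Continuity on $(0,1)$ follows from (2). At the endpoints it follows from martingale convergence, together with Blumenthal's zero–one law at $t=0$.

**Definition 2.1.** A *call* specifies a point $(s,x)$ and a time $u>s$, and returns a fresh pretrained path on $[s,u]$. A *rewinding algorithm* starts each call at the initial point or at a point of a previously returned segment. It outputs one complete trajectory of the resulting tree, and its *output law* is the law of the final state. The number of calls is $N$.

Given a grid $0=t_0<\dots<t_T=\text{final time}$, the algorithm is *$T$-step* if every call lies within one interval $I_k=[t_{k-1},t_k]$. It is *on-grid* if every call starts at a grid time.

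For a diffusion, a call is one draw from the reverse kernel, since the bridge between its endpoints does not depend on the data. For a chain, a call is a rollout. A $1$-step algorithm is unrestricted. LCBs, best-of-$N$, beam search and SMC with pretrained proposals are all $T$-step and on-grid.

As in [1], the cost counts calls to the pretrained model. Proposition 4.6 accounts separately for value evaluations. Our lower bounds allow full knowledge of $P$ and $r$ and unlimited computation.

## 3 Warm up: What One Call Can Buy

Best-of-$N$ moves the output by at most $\log N-(N-1)/N$ nats [15]. Rewinding can move it much further, but at most linearly in the number of calls.

**Theorem 3.1 (One nat per call).** *For a chain or a diffusion, the output law $\nu$ of any $T$-step rewinding algorithm satisfies*

$$\mathrm{KL}(\nu\,\|\,p^{\rm pre})\le\mathbb E N-T .$$

Consequently, $\mathbb E_\nu[r]-(\mathbb EN-T)$ never exceeds the optimal value of (1). The KL penalty is thus a lower bound on the price of alignment in calls.

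The proof, in Appendix A, tracks the largest value found so far. A call can deliver its full nat only if it starts where that value was attained. This suggests the algorithm of the next section.

## 4 Exact Sampling with Hindsight Baselines

> **Algorithm 1: Hindsight sampling for diffusions**
>
> For $k=1,\dots,T$, set $s\leftarrow t_{k-1}$ and repeat:
>
> 1. Call the model from $(s,X_s)$ to time $t_k$.
> 2. Let $\rho$ be the first maximizer of $v_t(X_t)$ on $[s,t_k]$.
> 3. With probability $\exp(v_{t_k}-v_\rho)$, keep the whole segment and move to the next $k$.
> 4. Otherwise keep the segment up to time $\rho$, and set $s\leftarrow\rho$.

### 4.1 Exactness and proposal complexity

Let $G(x)$ be the solution $n\ge1$ of $n-1-\log n=x$. The function $G$ is increasing and concave. Since $e^y\ge1+y+y^2/2$ for $y\ge0$, we have

$$G(x)\le1+x+\sqrt{2x},\qquad\text{and hence}\qquad G(x)\le1+x+\log\big(1+x+\sqrt{2x}\big).$$

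**Theorem 4.1 (Hindsight sampling is exact).** *For every diffusion, reward and grid, Algorithm 1 terminates almost surely and its trajectory has law $P^*$. Given that trajectory,*

$$N-T\ \sim\ \mathrm{Poisson}\Big(\sum_{k=1}^T\big(\max_{t\in I_k}v_t-v_{t_{k-1}}\big)\Big).$$

*Moreover,*

$$\mathbb EN=\sum_{k=1}^T\mathbb E_P\max_{t\in I_k}M_t\ \le\ T\,G(K/T)\ \le\ T+K+\sqrt{2TK}.\tag{3}$$

The theorem needs no coverage, smoothness or sub-Gaussian assumption, and the algorithm has no baseline to train. The effective $N$ tends to $1$ as $T\to\infty$, while the error stays zero. For $T=1$ and $|r|\le B$, the number of rejections is dominated by a Poisson variable of mean $2B$.

**Theorem 4.2 (Optimality).** *Fix any diffusion and reward.*

1. *No $T$-step rewinding algorithm with trajectory law $P^*$ makes fewer expected calls than Algorithm 1 on the same grid.*
2. *The infimum of $\mathbb EN$ over all rewinding algorithms with output law $p^*$ lies between $1+K$ and $1+K+\log(1+K+\sqrt{2K})$.*
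3. *If $p^*=p^{\rm pre}(\cdot\mid A)$, that infimum equals $1+\log(1/p^{\rm pre}(A))$, and Algorithm 1 with $T=1$ attains it.*

Both theorems are proved in Appendix B.

### 4.2 Discrete time and estimated values

In a chain, the value can jump past its previous maximum, so some advance slack is needed. Let $B_t$ be a baseline for step $t$, meaning any real function of $X_0,\dots,X_{t-1}$. Define its running maximum by

$$A_t=\exp\Big(\max_{j\le t}B_j\Big)\quad(1\le t\le H),\qquad A_0=0,\quad A_{H+1}=\infty .$$

Let $\hat h_t=e^{\hat v_t}$ be value estimates, with $\hat v_H=r$. For $1\le j\le H$, set

$$\beta_j=\frac{\hat h_j/A_j-\hat h_j/A_{j+1}}{1-\hat h_j/A_{j+1}}\quad\text{if }\hat h_j<A_j,\qquad\beta_j=1\quad\text{otherwise}.$$

> **Algorithm 2: Hindsight sampling for chains**
>
> Set $s\leftarrow0$. While $s<H$:
>
> 1. Call the model from $(s,X_s)$ to time $H$, and compute $\beta_j$ along the resulting trajectory.
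> 2. Scan $j=H,H-1,\dots,s+1$, stopping at $j$ with probability $\beta_j$.
> 3. If the scan stops at $j$, set $s\leftarrow j$. In either case, discard the states after time $s$.

**Theorem 4.3 (Exact values).** *Suppose that $\hat v=v$, and that $v_t\le B_t$ almost surely for every $t\ge1$. Then Algorithm 2 has trajectory law $P^*$, and*

$$\mathbb EN=\mathbb E_P\max_te^{B_t-v_0}.$$

*If $B_t$ is the essential supremum of $v_t$ given $X_{t-1}$, no rewinding algorithm with trajectory law $P^*$ makes fewer expected calls.*

With the same baselines, stepwise rejection makes $\mathbb E_P\sum_te^{B_t-v_0}$ single-step calls. Algorithm 2 replaces this sum by a maximum, at the price of longer calls. It also consults the value mainly when the baseline sets a record, which limits the accumulation of estimation error.

**Theorem 4.4 (Estimated values).** *Suppose that $B_t\ge\hat v_{t-1}+\log2$ for $1\le t\le H$. Put $w_j=1-A_j/A_{j+1}$ and*

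$$\varepsilon=\mathbb E^*\Big[4\sum_{j=0}^{H-1}w_j\,\big|e^{\hat v_j-v_j}-1\big|+\sum_{j=1}^H\Big(1-\frac{A_j}{h_j}\Big)_+\Big].$$

*Algorithm 2 can be coupled with a trajectory $X^*\sim P^*$ so that it returns $X^*$ on an event $\Omega$ satisfying*

$$\Pr(\Omega)\ge1-\varepsilon,\qquad\mathbb E[N\mathbf 1_\Omega]\le\mathbb E_PA_H/h_0 .$$

In particular, the TV error is at most $\varepsilon$. Stopping after $n$ calls adds at most $\mathbb E_PA_H/(nh_0)$ to it. We next specialize to a baseline of the form used in Setting III of [1].

**Corollary 4.5.** *Let $|\hat v_t-v_t|\le\eta$ for all $t$, and take $B_t=\hat v_{t-1}+\tau$ with $\tau\ge\log2$. Put $\delta=\sum_tP^*(v_t-v_{t-1}>\tau-\eta)$. Then*

$$\varepsilon\le4(e^\eta-1)\big(G(K)+2\eta\big)+\delta,\qquad\mathbb E[N\mathbf 1_\Omega]\le e^{\tau+\eta}G(K).$$

Under the same accuracy assumption, the bound of [1, Theorem 3.1] is of order $e^{2B}\eta\sqrt H$, and stepwise rejection can in fact incur error $\Omega(\eta\sqrt H)$ [2]. Here the value-error term is $O(\eta(1+K))$ for $\eta\le1$, whatever the horizon.

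Algorithm 2 also removes the need to maximize over continuous time. A diffusion observed on a mesh is a chain, and each of its rollouts costs one posterior draw and at most $H$ value evaluations.

**Proposition 4.6 (Finitely many evaluations).** *Suppose the data have diameter at most $D$, and $r$ is $L$-Lipschitz with $|r|\le B$. Let $\delta_0\in(0,1/2)$. There is an absolute constant $C$ such that, whenever $H\ge2$ and*

$$H\ge C\big(1+D^2L^2(d+B+\log(1/\delta_0))\big)\log^2(H/\delta_0),$$

*some mesh with $H$ steps satisfies $\sum_tP^*(v_t-v_{t-1}>1/2)\le\delta_0$.*

Corollary 4.5 then applies with $\tau=1$ and any $\eta\le1/2$. The dimension affects the number of value evaluations, but not the bound on model calls. The results of this subsection are proved in Appendix C.

### 4.3 Example: mixtures in low and high dimension

Consider Setting I of [1], a planar Gaussian mixture whose reward region has mass about $0.00114$. At temperature $0.2$ we have $K\approx0.568$, and rejection of complete samples takes about $127$ draws. With exact values and kernels, (3) gives an effective $N$ of at most $G(K)<2.5$ for every $T$. This is a calculation for the idealized model, whereas the experiments in [1] use learned values.

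In high dimension, the gap can be exponential even against the best on-grid algorithm.

**Theorem 4.7 (The grid barrier).** *For every integer $T\ge1$ and every $B\ge3$, there are a dimension $d=O(T^3B)$, a uniform distribution $p^{\rm pre}$ on finitely many points of norm at most $\sqrt{2d}$, and a reward with values in $\{0,B\}$, with the following property. For every grid with $T$ intervals, every on-grid rewinding algorithm whose output law is within TV distance $1/4$ of $p^*$ has*

$$\mathbb EN\ge e^B/100 .$$

On this instance, plain rejection sampling uses at most $e^B$ expected calls, and Algorithm 1 uses at most $T+B+\sqrt{2TB}$. The lower bound holds even when the grid is tuned to the instance. It is consistent with [1, Theorem 4.8], whose constants depend on the component means and covariance.

The proof, in Appendix D, uses capacity-achieving codes. The reward is decided within a narrow range of noise levels, and the grid usually steps over that range.

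## 5 Conclusion

With exact values and reverse kernels, choosing the baseline in hindsight removes the tradeoff between bias and compute. The expected number of extra calls is governed by the same KL divergence that regularizes (1).

Our results leave three things unaddressed. We do not study how to learn the values. The lower bounds do not cover methods that edit states, such as gradient guidance. Finally, for soft rewards, the logarithmic gap in Theorem 4.2(2) remains open.

## A Proof of Theorem 3.1

All our lower bounds use the following observation. Suppose call $i$ earns a nonnegative amount $Y_i$ whose conditional mean, given the history before the call, is at most $1$. Since that history determines whether $N\ge i$,

$$\mathbb E\sum_{i\le N}Y_i\le\mathbb EN.\tag{4}$$

Fix a bounded function $f$ and form the martingale $M$ with reward $f$. The *root* of a call in $I_k$ is its ancestor at time $t_{k-1}$.

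For call $i$, let $S_i^-$ be the maximum of $M$ over its root and over all earlier segments with that root. Let $S_i^+$ be the same maximum with segment $i$ included. Let $m_i\le S_i^-$ and $e_i$ be the values of $M$ at the start and end of segment $i$.

Conditionally on the history, Doob's inequality gives

$$\ell\Pr(S_i^+\ge\ell)\le\mathbb E[e_i;\,S_i^+\ge\ell]\qquad(\ell>S_i^-).$$

Integrating against $d\ell/\ell^2$ yields $\mathbb E\log(S_i^+/S_i^-)\le m_i/S_i^--\mathbb E[e_i/S_i^+]$. Therefore (4) applies to

$$Y_i=\log(S_i^+/S_i^-)+e_i/S_i^+ .$$

Let $z_0,\dots,z_T$ be the grid nodes of the output trajectory. The node $z_k$ is the endpoint of some call $j$ with root $z_{k-1}$. By telescoping, the calls with this root earn at least

$$\log\frac{S_j^+}{M(z_{k-1})}+\frac{M(z_k)}{S_j^+}\ \ge\ 1+\log\frac{M(z_k)}{M(z_{k-1})},$$

where we used $y\ge1+\log y$. Summing over $k$ gives

$$\mathbb EN\ge T+\mathbb E_\nu f-\log\mathbb E_{p^{\rm pre}}e^f .$$

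Take the supremum over $f$ and apply the Donsker–Varadhan formula. ∎

## B Proofs for Section 4.1

### B.1 Two lemmas

The first lemma is the inequality of [13, 14]. We include its short proof.

**Lemma B.1.** *Let $M$ be a nonnegative martingale starting at $1$, either in discrete time or with continuous paths. Put $S=\max M$, $P^*=M_{\rm final}\cdot P$ and $\kappa=\mathbb E^*\log M_{\rm final}$. Then*

$$\mathbb E_PS\le1+\mathbb E^*\log S\le G(\kappa).$$

*For continuous paths, the first inequality is an equality.*

*Proof.* For $\ell\ge1$, optional stopping gives $P(S\ge\ell)\le P^*(S\ge\ell)/\ell$, with equality for continuous paths. Integrate over $[1,c]$, and then apply Jensen's inequality to $(S\wedge c)/M_{\rm final}$ under $P^*$. With $n_c=\mathbb E_P(S\wedge c)$, this gives

$$n_c\le1+\mathbb E^*\log(S\wedge c)\le1+\kappa+\log n_c .$$

Hence $n_c\le G(\kappa)$, so the right side is at most $1+\kappa+\log G(\kappa)=G(\kappa)$. Let $c\to\infty$. ∎

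Now consider one round of Algorithm 1, from $(a,x)$ to time $b$. Start both $P$ and $P^*$ at $(a,x)$, and normalize $M_a=1$. Let $S=\max_{[a,b]}M$, and let $\tau_\ell$ be the first time that $M$ reaches $\ell$.

**Lemma B.2 (One round).** *The kept segment and the acceptance decision have the same joint law as in the following experiment. Draw a path from $P^*$ and an independent $\mathcal E\sim\mathrm{Exp}(1)$. If $S<e^{\mathcal E}$, accept the whole path. Otherwise reject, and keep the path up to time $\tau_{e^{\mathcal E}}$.*

*Proof.* In the algorithm, accepted paths have measure $(M_b/S)\,dP=S^{-1}dP^*$. This agrees with the experiment, because $\Pr(e^{\mathcal E}>S\mid S)=1/S$.

For rejected paths, let $F$ be a bounded continuous function of a time and a path. For $1\le\ell\le S$, put $F_\ell=F(\tau_\ell,X_{\cdot\wedge\tau_\ell})$. Since $M$ is continuous, $\tau_\ell$ is left-continuous in $\ell$, and therefore so is $F_\ell$.

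Fix $\Delta\in(0,1)$ and put $\ell_j=1+j\Delta$ for $j\ge0$. On $\{S\ge\ell_j\}$, optional stopping between $\tau_{\ell_j}$ and $\tau_{\ell_{j+1}}\wedge b$ gives

$$\mathbb E_P\big[(\ell_j-M_b)\mathbf 1\{S<\ell_{j+1}\}\mid\mathcal F_{\tau_{\ell_j}}\big]=\Delta\,P\big(S\ge\ell_{j+1}\mid\mathcal F_{\tau_{\ell_j}}\big).$$

Multiply by $\mathbf 1\{S\ge\ell_j\}F_{\ell_j}/\ell_j$, take expectations, and sum over $j$. Writing $S_\Delta$ for the largest $\ell_j\le S$, we obtain

$$\mathbb E_P\Big[\Big(1-\frac{M_b}{S_\Delta}\Big)F_{S_\Delta}\Big]=\mathbb E_P\sum_{j:\,\ell_{j+1}\le S}\frac\Delta{\ell_j}F_{\ell_j}.$$

The two integrands are bounded by $\|F\|_\infty(1+M_b)$ and $\|F\|_\infty(1+\log S)$. Both bounds are integrable, since $P(S\ge\ell)\le1/\ell$. Let $\Delta\to0$. Left-continuity and dominated convergence give

$$\mathbb E_P\Big[\Big(1-\frac{M_b}S\Big)F_S\Big]=\int_1^\infty\mathbb E_P[F_\ell;S\ge\ell]\,\frac{d\ell}\ell=\int_1^\infty\mathbb E^*[F_\ell;S\ge\ell]\,\frac{d\ell}{\ell^2}.$$

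The second equality uses $M_{\tau_\ell}=\ell$. The left side describes a rejection in the algorithm, since $\rho=\tau_S$. The right side describes a rejection in the experiment, since $e^{\mathcal E}$ has density $\ell^{-2}$ on $[1,\infty)$. ∎

### B.2 Proof of Theorem 4.1

The cut in Lemma B.2 occurs at a stopping time, given $\mathcal E$. By the strong Markov property of $P^*$, all rounds can therefore be realized along a single path $X^*\sim P^*$, using independent exponentials.

In the interval $I_k$, the $i$-th rejection then occurs when $v_t-v_{t_{k-1}}$ first reaches $\mathcal E_1+\dots+\mathcal E_i$. The interval is finished as soon as the next such level is not reached within it.

These levels form a unit-rate Poisson process, independently of $X^*$ and across intervals. Since $v$ has a finite maximum on each interval, the algorithm terminates, returns $X^*$, and has the stated Poisson law.

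Now apply Lemma B.1 on $I_k$, conditionally on $X_{t_{k-1}}$. The conditional expected number of calls in this interval is

$$\frac{\mathbb E_P[\max_{I_k}M\mid X_{t_{k-1}}]}{M_{t_{k-1}}}\le G(\kappa_k),\qquad\kappa_k=\mathbb E^*[v_{t_k}-v_{t_{k-1}}\mid X_{t_{k-1}}].$$

Averaging under $P^*$ cancels the denominator, which gives the equality in (3). The chain rule for KL divergence gives $\sum_k\mathbb E^*\kappa_k=K$. Concavity of $G$ then gives the bound $T\,G(K/T)$. ∎

### B.3 Proof of Theorem 4.2

**Part 1.** We use weights of the kind familiar from $H^1$–BMO duality. Fix $k$ and a finite set $\mathcal D\subset(t_{k-1},t_k]$. Let $\rho$ be the first maximizer of $M$ on $\mathcal D$. For $t\in\mathcal D$, put $y_t=P(\rho=t\mid\mathcal F_t)$. The Markov kernels define this quantity for every prefix.

Let a call in $I_k$ from $s$ to $u$ earn $\sum_{t\in\mathcal D\cap(s,u]}y_t$. Its conditional mean is at most $P(\rho>s\mid\mathcal F_s)\le1$. Every $y_t$ on the output trajectory is earned by some call in $I_k$. As in (4), the expected number of calls in $I_k$ is therefore at least

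$$\mathbb E^*\sum_{t\in\mathcal D}y_t=\mathbb E_P\sum_{t\in\mathcal D}M_ty_t=\mathbb E_P\max_{t\in\mathcal D}M_t .$$

Let $\mathcal D$ increase to a dense set, sum over $k$, and compare with (3).

**Part 2** combines Theorems 3.1 and 4.1 with $T=1$.

**Part 3.** Take $e^r=\mathbf 1_A$. Then $v_0=\log p^{\rm pre}(A)=-K$, and $\max_tv_t=0$ almost surely under $P^*$. Theorem 4.1 gives $N-1\sim\mathrm{Poisson}(K)$, which matches Theorem 3.1. ∎

## C Proofs for Section 4.2

### C.1 An ideal run

Fix a prefix up to time $s<H$ with $h_s\le A_{s+1}$. An *ideal round* continues the prefix under $P^*$ and keeps it up to a random time $J\ge s$, where

$$\Pr(J\ge j\mid\text{path})=h_s/A_j\qquad(s<j\le H).$$

Since $A_{j+1}$ is $\mathcal F_j$-measurable, $J$ is a randomized stopping time. Relative to the pretrained continuation, the kept prefix on $\{J=j\}$ has density

$$g_s=1-h_s/A_{s+1},\qquad g_j=h_j/A_j-h_j/A_{j+1}\quad(j>s).$$

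Define the local error $e_j=(1-\beta_j)(1-h_j/A_{j+1})-(1-h_j/A_j)$.

**Lemma C.1.** *The TV distance between the prefixes kept by an actual round and by an ideal round is at most*

$$\mathbb E_{\rm ideal}\sum_{s<j\le J}|e_j|A_j/h_j .$$

*Proof.* Expectations are over the pretrained continuation. Let $u_j$ be the conditional probability, given $\mathcal F_j$, that the scan passes all of $H,\dots,j$ without stopping. Put

$$d_j=u_j-(1-h_j/A_j),\qquad d_{H+1}=0,\qquad\bar d_j=\mathbb E[d_{j+1}\mid\mathcal F_j].$$

Because $h$ is a martingale, the scan reaches $j$ with conditional probability $1-h_j/A_{j+1}+\bar d_j$. Write $\hat g_j$ for the densities of the actual round. Then $\hat g_s-g_s=\bar d_s$, and for $j>s$,

$$d_j=(1-\beta_j)\bar d_j+e_j,\qquad\hat g_j-g_j=\beta_j\bar d_j-e_j .$$

It follows that $\mathbb E|\hat g_j-g_j|+\mathbb E|d_j|\le\mathbb E|d_{j+1}|+2\mathbb E|e_j|$. Sum over $j>s$ and use $\mathbb E|\bar d_s|\le\mathbb E|d_{s+1}|$ to obtain

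$$\tfrac12\sum_{j\ge s}\mathbb E|\hat g_j-g_j|\le\sum_{j>s}\mathbb E|e_j| .$$

Finally, in the ideal round, the prefix up to $j$ on $\{J\ge j\}$ has density $h_j/A_j$. This converts the right side into the stated bound. ∎

An *ideal run* performs successive ideal rounds along a single path $X^*\sim P^*$. It *aborts* if a round would start at a time $j$ with $h_j>A_{j+1}$.

Condition on $X^*$ and fix $1\le j<H$. The first round that reaches $j$, if there is one, ends there with probability $1-A_j/A_{j+1}=w_j$. Also $w_0=1$. Once the run is at $j$ and does not abort, the number of rounds starting there is geometric with mean $A_{j+1}/h_j$. Therefore

$$\mathbb EN_{\rm ideal}\le\mathbb E^*\sum_{j=0}^{H-1}\frac{A_{j+1}-A_j}{h_j}=\frac{\mathbb E_PA_H}{h_0},\tag{5}$$

with equality if aborts have probability zero.

Couple the actual and ideal runs maximally, one round at a time. Each $j$ belongs to $(s,J]$ in at most one ideal round. By Lemma C.1,

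$$\Pr(\text{disagreement or abort})\le\mathbb E^*\Big[\sum_{j=1}^H\frac{|e_j|A_j}{h_j}+\sum_{j=0}^{H-1}w_j\mathbf 1\{h_j>A_{j+1}\}\Big].\tag{6}$$

With $z=h_j/A_j$ and $\hat z=\hat h_j/A_j$, direct calculation gives

$$e_j=\frac{w_j(z-\hat z)}{1-\hat h_j/A_{j+1}}\quad\text{if }\hat z<1,\qquad e_j=z-1\quad\text{if }\hat z\ge1,\tag{7}$$

where $w_H=1$.

### C.2 Proof of Theorem 4.3

Here $z=\hat z\le1$, so $e_j=0$ by (7). Also $h_j=\mathbb E_P[h_{j+1}\mid\mathcal F_j]\le A_{j+1}$, so the ideal run never aborts. Exactness and the cost follow from (5) and (6).

For optimality, let $\rho$ be the first maximizer of $B_t$, fix $a>0$, and set

$$y_t=P(\rho=t\mid\mathcal F_{t-1})\,\frac{\mathbf 1\{v_t\ge B_t-a\}}{P(v_t\ge B_t-a\mid\mathcal F_{t-1})}.$$

The denominator is positive by the definition of $B_t$. Let each call earn the weights $y_t$ of the steps it generates. A call from time $s$ has conditional mean earnings at most $P(\rho>s\mid\mathcal F_s)\le1$. By (4),

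$$\mathbb EN\ge\mathbb E^*\sum_ty_t=\mathbb E_P\sum_tM_ty_t\ge e^{-a}\,\mathbb E_Pe^{B_\rho-v_0}.$$

Let $a\to0$. ∎

### C.3 Proofs of Theorem 4.4 and Corollary 4.5

Put $a_j=|\hat h_j/h_j-1|$. For $j<H$, the hypothesis gives $\hat h_j/A_{j+1}\le1/2$. We bound $|e_j|/z$ using (7).

- If $\hat z<1$, then $|e_j|/z\le2w_ja_j$.
- If $\hat z\ge1>z$, then $A_j\le\hat h_j\le A_{j+1}/2$, so $w_j\ge1/2$. Hence $|e_j|/z=1/z-1\le a_j\le2w_ja_j$.
- If $\hat z\ge1$ and $z\ge1$, then $|e_j|/z=1-A_j/h_j$.

For $j=H$ we have $\hat z=z$, so $|e_H|/z=(1-A_H/h_H)_+$. Finally, $h_j>A_{j+1}$ implies $a_j>1/2$, so the indicator in (6) is at most $2a_j$.

Thus the right side of (6) is at most $\varepsilon$. Let $\Omega$ be the event that there is no disagreement and no abort. Together with (5), this proves the theorem.

For the corollary, let $S=\max_tM_t$. Then $A_H\le e^{\tau+\eta}h_0S$, and

$$\sum_{j<H}w_j\le1+\log(A_H/A_1)\le1+\log S+2\eta .$$

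Moreover, $a_j\le e^\eta-1$, and $h_j>A_j$ implies $v_j-v_{j-1}>\tau-\eta$. Both bounds now follow from Lemma B.1. ∎

### C.4 Proof of Proposition 4.6

As a function of $\gamma=\gamma(t)$, the process $Y_\gamma=X_t/(1-t)$ equals $\gamma\xi$ plus a Brownian motion, under both $P$ and $P^*$. Set

$$z^2=4B+2\log(12/\delta_0),\qquad\Gamma=64L^2(\sqrt d+z)^2,\qquad\lambda=2\log(2eH/\delta_0).$$

Take $H-1$ equal SNR steps of length $\Delta=\Gamma/(H-1)$, followed by one step to $t=1$. For large enough $C$, the hypothesis ensures $\Delta D^2\lambda^2\le1$.

**The first $H-1$ steps.** Under either law, the next increment of $Y$ is conditionally a mixture of Gaussians $\mathcal N(\Delta\xi,\Delta I)$, with $\xi$ in the support of the data. The ratio of the two mixtures is $e^{v_j-v_{j-1}}$. Joint convexity of $(p,q)\mapsto p^{1+\lambda}q^{-\lambda}$ gives

$$\mathbb E^*e^{\lambda(v_j-v_{j-1})}\le e^{\lambda(1+\lambda)\Delta D^2/2}\le e .$$

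Hence $P^*(v_j-v_{j-1}>1/2)\le e^{1-\lambda/2}=\delta_0/(2H)$.

**The last step.** Let $\hat x=Y_\Gamma/\Gamma$ and $F=\{|\xi-\hat x|>1/(8L)\}$. By Gaussian concentration, $F$ has probability at most $e^{-z^2/2}$ under both laws. If $F$ does not occur and $P(F\mid Y_\Gamma)\le1/5$, then

$$v_H-v_{H-1}\le\big(r(\hat x)+\tfrac18\big)-\big(r(\hat x)-\tfrac18+\log\tfrac45\big)<\tfrac12 .$$

By Markov's inequality and $P^*\le e^{2B}P$, the exceptional probability is at most $6e^{2B-z^2/2}=\delta_0/2$. ∎

## D Proof of Theorem 4.7

Let $\theta=1/(8T)$, and let $m$ be the smallest even integer above $CT^3B$, for a large absolute constant $C$. Write $\zeta=C'e^{-c\theta^2m}$, where $c,C'>0$ are suitable absolute constants independent of $C$.

**Step 1: a code with a sharp threshold.** There are distinct vectors $c_1,\dots,c_{2^{m/2}}\in\mathbb R^m$ of norm $\sqrt m$ with the following properties. Let $Y=\sqrt s\,c_k+Z$, with $k$ uniform and $Z$ standard Gaussian.

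- (i) If $s\ge1+\theta/5$, some estimator of $k$ errs with probability at most $\zeta$.
- (ii) If $s=1-\theta/5$, every estimator of $k$ is correct with probability at most $\zeta$.

This is the Gaussian coding theorem with its strong converse [16]. We recall the proof to exhibit the dependence on $\theta$.

For (i), it suffices to treat $s=1+\theta/5$, since noise can be added to $Y$. Draw the codewords independently and uniformly on the sphere. We have $s/(1+s)\ge1/2+\theta/22$. By Gaussian and chi-square tail bounds, the cosine between $Y$ and $c_k$ exceeds $(1/2+\theta/50)^{1/2}$, except with probability $\zeta/2$.

A spherical cap of angular radius $\phi\le\pi/2$ has measure at most $\sin^{m-1}\phi$. Hence some other codeword exceeds the threshold with probability at most $\sqrt2(1-\theta/25)^{(m-1)/2}\le\zeta/2$. Fix a code whose error is at most the average.

For (ii), the log-likelihood ratio of $\mathcal N(\sqrt s\,c_k,I)$ to $\mathcal N(0,(1+s)I)$ at $Y$ is

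$$\frac m2\log(1+s)+\frac{s(m-|Z|^2)+2\sqrt s\langle c_k,Z\rangle}{2(1+s)} .$$

This is at most $\frac m2\log2-\theta m/40$, except with probability $\zeta/2$. Change measure and sum over the decoding regions. The probability that this bound holds and the estimate is correct is then at most $e^{-\theta m/40}\le\zeta/2$.

**Step 2: the instance.** For $1\le j\le8T$, put $\gamma_j=1+j\theta$. Let $p^{\rm pre}$ be uniform on the points

$$\xi_{jk}=\big(c_k/\sqrt{\gamma_j},\ j\theta\sqrt m\big)\in\mathbb R^{m+1}.$$

Call $j$ the *class*. Staggered decoding thresholds of this kind also appear in lower bounds for unguided sampling [17].

At SNR $\gamma$, class $j$ sees the channel of Step 1 with $s=\gamma/\gamma_j$. The windows

$$W_j=\big(\gamma_j(1-\theta/5),\ \gamma_j(1+\theta/5)\big)$$

are disjoint. For $\gamma\ge1$, the last coordinate identifies the class with error at most $2e^{-\theta^2m/8}\le\zeta$.

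Let $q=8e^{-B}$, and form a set $R$ by including each index $k$ independently with probability $q$. Put $\pi_j(t)=P(k\in R\mid\text{class }j,\ X_t)$. At the lower end of $W_j$, averaging over $R$ and using (ii) gives

$$\mathbb E\big[(\pi_j-q)^2\mid j\big]\le q\,\mathbb E\big[\max_kP(k\mid j,X_t)\mid j\big]\le q\zeta .$$

For each fixed $R$, the left side is the same for all $j$. Fix an $R$ for which it is at most $q\zeta$. By conditional Jensen, the bound also holds at every earlier time. In particular,

$$P(\pi_j(t)>2q\mid j)\le\zeta/q\qquad\text{whenever }\gamma(t)\le\inf W_j.\tag{8}$$

At $t=0$, the same bound shows that $R$ contains at least a fraction $q-\sqrt{q\zeta}\ge q/2$ of the indices.

Define $r(\xi_{jk})=B\,\mathbf 1\{k\in R\}$. Then $p^*(k\in R)\ge4/5$, and under $p^*$ the class is uniform and independent of $k$.

**Step 3: the grid misses most windows.** Fix any grid with $T$ intervals. Call class $j$ *missed* if no grid SNR lies in $W_j$. At least $7/8$ of the classes are missed. An algorithm with TV error at most $1/4$ therefore outputs a rewarded point of a missed class with probability at least $\frac45\cdot\frac78-\frac14=0.45$.

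For a missed class $j$, let $[a_j,b_j]$ be the grid interval whose SNR range contains $W_j$. Call a grid path ending in class $j$ *atypical* if $\pi_j(a_j)>2q$, or if its endpoint has posterior probability at most $1/2$ given $X_{b_j}$.

For any probability vector $(p_i)$, we have $\sum_ip_i\mathbf 1\{p_i\le1/2\}\le2(1-\max_ip_i)$. More generally, $\sum_ip_i\mathbf 1\{p_i\le3/4\}\le4(1-\max_ip_i)$. Apply the second inequality at time $b_j$, first to the posterior of the class and then to the posterior of $k$ within class $j$. If both true labels have posterior probability above $3/4$, the endpoint has posterior probability above $1/2$. Using (i), (8), and a union bound over the at most $T$ distinct times $b_j$ for the class label, we obtain

$$P(\text{atypical})\le\zeta/q+4\zeta+4T\zeta .$$

Let $\mu_i$ be the expected counting measure of the grid paths of length $i$ created by the first $n$ calls. An on-grid call extends at most one path of length $i-1$, and it does so by a fresh draw from the pretrained kernel $P_i$. Hence $\mu_i(f)\le n\,\mu_{i-1}(P_if)$ for every $f\ge0$. By induction, $\mu_T\le n^TP$.

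Take $n=\lceil e^B\rceil$. Since $\theta^2m\ge CTB/64$, a large enough $C$ gives

$$\Pr(\text{the output is atypical and }N\le n)\le n^T\big(\zeta/q+4\zeta+4T\zeta\big)\le0.05 .$$

**Step 4: typical successes are rare.** For a missed class $j$, call a transition across $[a_j,b_j]$ a *$j$-hit* if

$$\pi_j(a_j)\le2q\qquad\text{and}\qquad P(\text{class }j,\ k\in R\mid X_{b_j})>1/2 .$$

Every typical path that ends at a rewarded point of class $j$ contains a $j$-hit. Because the algorithm is on-grid, a single call generates that entire transition.

Posterior probabilities are martingales. By Markov's inequality, the conditional probability of a $j$-hit given $X_{a_j}$ is therefore at most $4q\,P(\text{class }j\mid X_{a_j})$. A call starting from state $x$ consequently produces at most $4q\sum_jP(\text{class }j\mid x)\le4q$ hits in expectation. By (4), the probability that any hit occurs is at most $4q\,\mathbb EN$.

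Combining this with Step 3,

$$0.45\le4q\,\mathbb EN+\Pr(N>n)+0.05\le33e^{-B}\,\mathbb EN+0.05 .$$

Thus $\mathbb EN\ge e^B/100$. ∎
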